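# Sharp Conditions for Solving the General Split Common Fixed-Point Problem without a Common Relaxation Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, consider the problem

$$\text{find } x\in\bigcap_{i=1}^pF(U_i),\quad y\in\bigcap_{j=1}^rF(T_j)\quad\text{such that } Ax=By, \tag{1}$$

where $U_i,T_j$ are quasi-nonexpansive and $U_i-I$, $T_j-I$ are demiclosed at the origin. The second parallel and cyclic algorithms of Zhao and He relax $x$ and $y$ with the same parameter. We allow two parameters $a_k,b_k\in[\delta,1-\delta]$ and use self-adaptive stepsizes with a relative safety margin. We prove that weak convergence holds for every consistent problem if and only if $\{a_k/b_k\}$ is the sum of a square-summable sequence and a sequence of bounded variation. Much more is tolerated when $p=r=1$, both mappings are projections, the starting point lies in the constraint sets, and the stepsizes are bounded and pass a backtracking test. A nonincreasing bound $|a_k-b_k|\le\eta_k$ then guarantees weak convergence if and only if $\sum\eta_k^2/(k+1)<\infty$. For resolvents, such a bound can guarantee convergence only if $\eta_k=O(k^{-1/2})$.

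*Mathematics Subject Classification.* Primary 47H09, 47J25; Secondary 65K10.

*Keywords.* split common fixed-point problem, quasi-nonexpansive mapping, relaxation parameter, variable metric, weak convergence.

## 1. Introduction

All Hilbert spaces below are real, $I$ is the identity, and $F(T)$ is the set of fixed points of a mapping $T$.

The split feasibility problem of Censor and Elfving [3] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets. Byrne [2] solved it by the CQ algorithm, and Censor and Segal [4] replaced the two sets by fixed-point sets. Moudafi [7] introduced a second variable, which leads to the split equality problem

$$\text{find } x\in C,\quad y\in Q\quad\text{such that } Ax=By \tag{2}$$

and to its fixed-point version. A simultaneous method for these problems is given in [8].

Zhao and He [13] proposed parallel and cyclic algorithms for (1) whose stepsizes require no operator norms. Each iteration begins with

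$$w_k=Ax_k-By_k,\qquad u_k=x_k-\gamma_kA^*w_k,\qquad v_k=y_k+\gamma_kB^*w_k. \tag{3}$$

For $p=r=1$, their algorithms of the first kind continue with

$$x_{k+1}=(1-a_k)u_k+a_kUu_k,\qquad y_{k+1}=(1-b_k)v_k+b_kTv_k,$$

where $\{a_k\}$ and $\{b_k\}$ are unrelated. Those of the second kind continue with

$$x_{k+1}=(1-a_k)x_k+a_kUu_k,\qquad y_{k+1}=(1-b_k)y_k+b_kTv_k, \tag{4}$$

but only for $a_k=b_k$. The variables in (1) are meant to model separate agents, so it is natural to ask: *how closely must the two agents agree on their relaxation parameters in (4)?*

The closest earlier results concern variable metrics. Put $\rho_k=a_k/b_k$. One step of (4) does not increase the distance to a solution in the norm $(\|x\|^2+\rho_k\|y\|^2)^{1/2}$. For these norms, the standard hypothesis of Combettes and Vũ [5, 6] amounts to

$$\sum_k|\rho_{k+1}-\rho_k|<\infty. \tag{5}$$

Their framework remains in current use, for example in [12]. For convex minimization, Bonettini and Prato [1] assume a summable deviation of the metrics from the identity, and Salzo [11] uses summability hypotheses of both kinds. If we know only that $|a_k-b_k|\le\eta_k$, these conditions require $\sum\eta_k<\infty$.

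We show that the exact condition for convergence on all problems (1) is that $\{\rho_k\}$ satisfy (5) after subtraction of a square-summable sequence (Theorems 3.4 and 3.5). For every pair of parameter sequences violating it, the iterates tend to infinity on some problem in $\mathbb R^2\times\mathbb R$.

We then study the two applications considered in [13], projections and resolvents. Call a positive nonincreasing sequence $\{\eta_k\}$ *safe* for a class of problems if $|a_k-b_k|\le\eta_k$ guarantees weak convergence to a solution of every consistent problem in the class. Under the parameter conditions (7) below, we obtain the following.

| Mappings | When $\{\eta_k\}$ is safe |
|---|---|
| quasi-nonexpansive, with demiclosedness | if and only if $\sum\eta_k^2<\infty$ |
| resolvents | if $\sum\eta_k^2<\infty$, and only if $\eta_k=O(k^{-1/2})$ |
| $P_C$ and $P_Q$, with a start in $C\times Q$ and the stepsize test (11) | if and only if $\sum\eta_k^2/(k+1)<\infty$ |

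Thus $k^{-\alpha}$ is safe in the first two cases, and $(\log k)^{-\alpha}$ in the third, exactly when $\alpha>1/2$.

## 2. Preliminaries

We write $\Gamma$ for the solution set of (1), $\rightharpoonup$ for weak convergence, and $\Delta s_k=s_{k+1}-s_k$. A real sequence belongs to $BV$ if $\sum|\Delta s_k|<\infty$.

A mapping $T$ with $F(T)\ne\emptyset$ is

- *quasi-nonexpansive* if $\|Tx-q\|\le\|x-q\|$ for all $x$ and all $q\in F(T)$;
- *firmly quasi-nonexpansive* if $\langle Tx-q,x-Tx\rangle\ge0$ for all such $x,q$.

The mapping $T-I$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ imply $Tx=x$. Projections onto nonempty closed convex sets have all three properties, as do resolvents of maximal monotone operators that have a zero. We often use the projection inequality

$$\langle u-P_Cu,\,x-P_Cu\rangle\le0\qquad(x\in C). \tag{6}$$

**Lemma 2.1.** (cf. [5, Lemma 2.2]) *Suppose that nonnegative sequences satisfy $V_{k+1}\le(1+\zeta_k)V_k-D_k$ and $\sum\zeta_k<\infty$. Then $\{V_k\}$ converges and $\sum D_k<\infty$.*

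**Lemma 2.2.** (Opial [9]) *Let $\Gamma$ be a nonempty subset of a Hilbert space. If $\|z_k-z\|$ converges for each $z\in\Gamma$ and all weak cluster points of $\{z_k\}$ lie in $\Gamma$, then $\{z_k\}$ converges weakly to a point of $\Gamma$.*

The next lemma comes from the optimality conditions for the Rudin–Osher–Fatemi functional [10].

**Lemma 2.3.** *Let $\{\rho_k\}$ be a bounded sequence outside $\ell^2+BV$. There is a sequence $\{\xi_k\}\subset[-\frac12,\frac12]$ such that*

$$\sum_k(\Delta\xi_k)^2<\infty\qquad\text{and}\qquad-\sum_{k<n}\rho_k\Delta\xi_k\to+\infty .$$

*Proof.* For $m<n$, let $(\sigma_m,\dots,\sigma_{n-1})$ minimize

$$\frac12\sum_{m\le k<n}(\sigma_k-\rho_k)^2+\sum_{m<k<n}|\sigma_k-\sigma_{k-1}|,$$

and denote the minimum by $\Phi(m,n)$. Truncation shows that $|\sigma_k|\le\|\rho\|_\infty$. For fixed $m$, the numbers $\Phi(m,n)$ are unbounded. Otherwise a pointwise subsequential limit of the minimizers would give $\rho\in\ell^2+BV$.

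By optimality, there are $\xi_m,\dots,\xi_n\in[-1,1]$ with $\xi_m=\xi_n=0$ such that

$$\Delta\xi_k=\sigma_k-\rho_k\quad(m\le k<n),\qquad \xi_k(\sigma_k-\sigma_{k-1})=|\sigma_k-\sigma_{k-1}|\quad(m<k<n).$$

For $m<l\le n$, summation by parts gives

$$-\sum_{m\le k<l}\rho_k\Delta\xi_k=\sum_{m\le k<l}(\Delta\xi_k)^2+\sum_{m<k<l}|\sigma_k-\sigma_{k-1}|-\sigma_{l-1}\xi_l .$$

All these sums are at least $-\|\rho\|_\infty$. The full sum $S$, obtained for $l=n$, satisfies $S\ge\Phi(m,n)$ and $S\ge\sum(\Delta\xi_k)^2$.

Divide the nonnegative integers into consecutive blocks so that $S\ge2^j$ on the $j$th block, $j\ge1$. Concatenate the sequences $\xi/S$. The $j$th block contributes at most $2^{-j}$ to $\sum(\Delta\xi_k)^2$. It contributes exactly $1$ to $-\sum\rho_k\Delta\xi_k$, with partial contributions at least $-2^{-j}\|\rho\|_\infty$. □

## 3. Algorithms without a Common Relaxation Parameter

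In this section $U_i$ and $T_j$ are quasi-nonexpansive, $U_i-I$ and $T_j-I$ are demiclosed at the origin, and $\Gamma\ne\emptyset$. Put $z_k=(x_k,y_k)$ and $G(x,y)=Ax-By$. We assume that, for some $\delta,\epsilon\in(0,1)$ and all $k$,

$$a_k,b_k\in[\delta,1-\delta],\qquad\gamma_k\ge\epsilon,\qquad\gamma_k\|G^*w_k\|^2\le(2-\epsilon)\|w_k\|^2. \tag{7}$$

In particular, $\rho_k=a_k/b_k\in[\delta,1/\delta]$.

### 3.1. Parallel Algorithm

Choose probability vectors $(\lambda_k^i)_{i=1}^p$ and $(\mu_k^j)_{j=1}^r$ with entries bounded away from zero. Compute (3) and set

$$\begin{cases}x_{k+1}=(1-a_k)x_k+a_k\sum_i\lambda_k^iU_iu_k,\\[2pt] y_{k+1}=(1-b_k)y_k+b_k\sum_j\mu_k^jT_jv_k.\end{cases} \tag{8}$$

### 3.2. Cyclic Algorithm

Use (3) and (8) with all the weight on $i=(k\bmod p)+1$ and on $j=(k\bmod r)+1$.

For $a_k=b_k$, these are Parallel Algorithm 2 and Cyclic Algorithm 2 of [13]. Every statement below applies to both algorithms.

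**Remark 3.1.** For $w_k\ne0$ put $\tau_k=\|w_k\|^2/\|G^*w_k\|^2$. This is defined because $\langle G^*w_k,z_k\rangle=\|w_k\|^2$. For $w_k=0$ the stepsize has no effect. Since $\tau_k\ge\|G\|^{-2}$, the rule $\gamma_k=\theta\tau_k$ with $0<\theta<2$ satisfies the stepsize conditions in (7) for some $\epsilon$. So does every bounded sequence in the window $(\epsilon',2\tau_k-\epsilon')$ of [13]. Sequences with $\sup\gamma_k/\tau_k=2$ are not considered here.

Define

$$D_k=\gamma_k\|w_k\|^2+\sum_i\lambda^i_k\|U_iu_k-x_k\|^2+\sum_j\mu_k^j\|T_jv_k-y_k\|^2.$$

By convexity, $\|\Delta z_k\|^2\le D_k$. For $(x^*,y^*)\in\Gamma$ and $\{\sigma_k\}\subset[\delta,1/\delta]$, put

$$X_k=\|x_k-x^*\|^2,\qquad Y_k=\|y_k-y^*\|^2,\qquad V_k=X_k+\sigma_kY_k.$$

**Lemma 3.2.** *Let $c=\delta\min\{\delta,\epsilon\}$. For every $k$ and every $t>0$,*

$$\Delta V_k\le-cD_k+t\|\Delta z_k\|^2+\frac1\delta\left(\frac{(\rho_k-\sigma_k)^2}{t}+|\Delta\sigma_k|\right)V_k. \tag{9}$$

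*Proof.* From $Ax^*=By^*$ and (7),

$$\begin{aligned}\|u_k-x^*\|^2+\|v_k-y^*\|^2&=X_k+Y_k-2\gamma_k\|w_k\|^2+\gamma_k^2\|G^*w_k\|^2\\&\le X_k+Y_k-\epsilon\gamma_k\|w_k\|^2.\end{aligned} \tag{10}$$

Write $x_{k+1}=\sum_i\lambda_k^i\big((1-a_k)x_k+a_kU_iu_k\big)$. Convexity and quasi-nonexpansiveness give

$$\frac{\Delta X_k}{a_k}\le\|u_k-x^*\|^2-X_k-(1-a_k)\sum_i\lambda_k^i\|U_iu_k-x_k\|^2.$$

Add the corresponding inequality for $\Delta Y_k/b_k$, use (10), and multiply by $a_k$. This yields $\Delta X_k+\rho_k\Delta Y_k\le-cD_k$. Hence

$$\Delta V_k\le-cD_k+|\rho_k-\sigma_k|\,|\Delta Y_k|+|\Delta\sigma_k|\,Y_{k+1}.$$

By (10), both $Y_k$ and $Y_{k+1}$ are at most $X_k+Y_k\le V_k/\delta$. Therefore $|\Delta Y_k|\le2\|\Delta z_k\|(V_k/\delta)^{1/2}$, and Young's inequality gives (9). □

**Lemma 3.3.** *Suppose that $\{\sigma_k\}$ converges, $D_k\to0$, and $\{V_k\}$ converges for each solution. Then $\{z_k\}$ converges weakly to a solution.*

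*Proof.* The iterates are bounded, $w_k\to0$ and $\Delta z_k\to0$. By (7), $\|(u_k,v_k)-z_k\|^2\le2D_k\to0$.

Let $z_{k_n}\rightharpoonup(\bar x,\bar y)$. Then $A\bar x=B\bar y$. Fix $i$. After increasing each $k_n$ by less than $p$, which does not change the weak limit, we have $\inf_n\lambda^i_{k_n}>0$. Thus $U_iu_{k_n}-u_{k_n}\to0$, and $\bar x\in F(U_i)$ by demiclosedness. Likewise $\bar y\in F(T_j)$ for each $j$.

Finally, apply Lemma 2.2 in the norm $(\|x\|^2+\sigma\|y\|^2)^{1/2}$, where $\sigma=\lim\sigma_k$. □

**Theorem 3.4.** *Assume (7) and $\{\rho_k\}\in\ell^2+BV$. Then, from every starting point, $\{z_k\}$ converges weakly to a solution of (1). Moreover, $\sum(\|w_k\|^2+\|\Delta z_k\|^2)<\infty$.*

*Proof.* Choose $\sigma\in BV$ with $\rho-\sigma\in\ell^2$. Truncating $\sigma$ to $[\delta,1/\delta]$ preserves both properties. Use (9) with $t=c/2$, followed by Lemmas 2.1 and 3.3. □

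The converse holds for each individual choice of the parameters.

**Theorem 3.5.** *Let $a_k,b_k\in[\delta,1-\delta]$ with $\{\rho_k\}\notin\ell^2+BV$. Take*

$$H_1=\mathbb R^2,\qquad H_2=H_3=\mathbb R,\qquad A(s,t)=s,\qquad B=T_j=I.$$

*Prescribe any stepsizes $\gamma_k\in[\epsilon,1-\epsilon/2]$. These satisfy (7), since $\tau_k=1/2$. There is a $C^\infty$ firmly quasi-nonexpansive mapping $U$ with $F(U)=\{0\}$ such that, with all $U_i=U$, some orbit satisfies $\|x_k\|\to\infty$.*

*Proof.* We construct the orbit first. Take $\{\xi_k\}$ from Lemma 2.3 and set

$$y_k=\sqrt{1+\xi_k},\qquad w_k=\frac{\Delta y_k}{b_k\gamma_k},\qquad s_k=y_k+w_k.$$

Then $\{s_k\}$ is bounded, and $w,\Delta y,\Delta s\in\ell^2$. For any points $x_k=(s_k,t_k)$ we have $Ax_k-By_k=w_k$, so the second line of (8) holds. The first line holds if $U$ maps

$$u_k=(s_k-\gamma_kw_k,\ t_k)\qquad\text{to}\qquad\bar x_k=x_k+\Delta x_k/a_k.$$

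Put $g_k=-2(s_k+\Delta s_k/a_k)(\Delta s_k+\rho_k\Delta y_k)$. Direct calculation gives

$$2a_k\langle\bar x_k,u_k-\bar x_k\rangle=g_k-\Delta(t_k^2)-(2/a_k-1)(\Delta t_k)^2.$$

The expression $g_k+\Delta(s_k^2)+\rho_k\Delta\xi_k$ is a quadratic form in $w_k,\Delta y_k,\Delta s_k$ with bounded coefficients, so it is absolutely summable. Hence $g\in\ell^2$ and $\sum_{k<n}g_k\to+\infty$.

Choose $h_k\in(g_k^2,\,g_k^2+2^{-k})$ successively so that the sums $\sum_{k<n}(g_k-h_k)$, $n\ge0$, are distinct. These sums tend to $+\infty$. Define $t_n>0$ by

$$t_n^2=t_0^2+\sum_{k<n}(g_k-h_k),$$

with $t_0$ so large that $t_*^2:=\inf t_n^2>(1+\sup h_k)/\delta$. Then

$$\left(\frac2{a_k}-1\right)(\Delta t_k)^2\le\frac2\delta\cdot\frac{(g_k-h_k)^2}{4t_*^2}\le\frac{h_k(1+h_k)}{\delta t_*^2}<h_k .$$

Consequently $\langle\bar x_k,u_k-\bar x_k\rangle>0$ for all $k$.

The points $u_k$ are distinct and tend to infinity. Choose disjoint closed discs $N_k$, centered at $u_k$ and of radius at most $1$, such that $\langle\bar x_k,u-\bar x_k\rangle>0$ for $u\in N_k$. No disc contains $0$. Take smooth functions $\phi_k:\mathbb R^2\to[0,1]$ supported in $N_k$ with $\phi_k(u_k)=1$, and define

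$$Uu=\sum_k\phi_k(u)\bar x_k.$$

The sum is locally finite, $Uu_k=\bar x_k$, and $\langle Uu,u-Uu\rangle\ge0$ everywhere. A fixed point $u\in N_k$ would satisfy $\langle\bar x_k,u-\bar x_k\rangle=(\phi_k(u)-1)\|\bar x_k\|^2\le0$, which is impossible. Thus $F(U)=\{0\}$. Finally, $\|x_k\|\ge t_k\to\infty$. □

**Corollary 3.6.** *Fix $a_k,b_k\in[\delta,1-\delta]$. Weak convergence to a solution holds for all problems of this section, all starting points and all stepsizes satisfying (7) if and only if $\{a_k/b_k\}\in\ell^2+BV$. A positive nonincreasing sequence $\{\eta_k\}$ is safe for these problems if and only if $\sum\eta_k^2<\infty$.*

*Proof.* Only the last necessity remains. If $\eta\notin\ell^2$, take $b_k=\frac12$ and $a_k=\frac12+(-1)^k\min\{\eta_k,\frac14\}$. Then $\Delta\rho\notin\ell^2$, so $\rho\notin\ell^2+BV$. □

Every sequence in $\ell^2+BV$ converges. Thus a nonconstant periodic ratio causes divergence on some problem, however small its oscillation.

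We next consider the split equality problem (2). Let $p=r=1$, $U=P_C$, $T=P_Q$ and $z_0\in C\times Q$. All iterates then lie in $C\times Q$. In addition to (7), we require

$$\gamma_k\le1/\epsilon,\qquad\gamma_k\|\Delta w_k\|^2\le2\|\Delta z_k\|^2. \tag{11}$$

No operator norm is needed to meet these conditions. Start from $\min\{1,\tau_k\}$ and halve the stepsize until the second inequality holds. It holds as soon as $\gamma_k\le2/\|G\|^2$, so the accepted stepsize is at least $\min\{1,\|G\|^{-2}\}$.

**Theorem 3.7.** *Let (2) be consistent, let $z_0\in C\times Q$, and assume (7) and (11). Suppose that*

$$\sum_k\frac{(\rho_k-\sigma_k)^2}{k+1}<\infty\qquad\text{for some }\{\sigma_k\}\in BV.$$

*Then $\{z_k\}$ converges weakly to a solution of (2), and $\|w_k\|=o(k^{-1/2})$. In particular, this holds if $\sum(a_k-b_k)^2/(k+1)<\infty$.*

*Proof.* We may again assume $\sigma_k\in[\delta,1/\delta]$. Apply (6) with the test points $x_k\in C$ and $y_k\in Q$, and add. We obtain

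$$\gamma_k\langle w_k,\Delta w_k\rangle\le-\frac{\|\Delta x_k\|^2}{a_k}-\frac{\|\Delta y_k\|^2}{b_k}\le-(1+\delta)\|\Delta z_k\|^2. \tag{12}$$

Together with (11), this gives $\|w_{k+1}\|^2\le\|w_k\|^2-2\delta\epsilon\|\Delta z_k\|^2$. As in the usual proof of the $O(1/k)$ rate for gradient projection (see [1]), we weight this inequality by $k+1$:

$$\Delta\big(k\|w_k\|^2\big)\le D_k/\epsilon-2\delta\epsilon(k+1)\|\Delta z_k\|^2.$$

The last term can absorb the mismatch. Put $W_k=V_k+\frac{c\epsilon}2k\|w_k\|^2$ and take $t=c\delta\epsilon^2(k+1)$ in (9). Then

$$\Delta W_k\le-\frac c2D_k+\frac1\delta\left(\frac{(\rho_k-\sigma_k)^2}{c\delta\epsilon^2(k+1)}+|\Delta\sigma_k|\right)W_k.$$

By Lemma 2.1, $\{W_k\}$ converges and $\sum D_k<\infty$. The sequence $\|w_k\|^2$ is nonincreasing and summable, so $k\|w_k\|^2\to0$. Hence $\{V_k\}$ converges, and Lemma 3.3 applies. The last assertion is the case $\sigma_k=1$. □

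To prove sharpness, we build a simplex along which one coordinate of the orbit must oscillate, whatever $\{b_k\}$ is. The mismatch will then turn this oscillation into a drift.

**Lemma 3.8.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $\{\eta_k\}\subset(0,\frac14]$ be nonincreasing, let $N\ge2$, and put*

$$K=64,\qquad h_j=\eta_{K^{2j+2}},\qquad E=\sum_{j=1}^Nh_j^2,\qquad M=K^{2N}.$$

*There are a finite-dimensional problem (2) with $GG^*=I$ and $0\in C\times Q$, a point $z_0\in C\times Q$ with $\|z_0\|^2\le3E$, and linear functionals $f,\psi$ with $\|\psi\|\le2$, such that the following holds. For $\gamma_k=1$, $a_k=\frac12$ and arbitrary $b_k\in[\frac14,\frac34]$, the numbers $f_k=f(z_k)$ satisfy*

$$\psi(z_{k+1})-\psi(z_k)=(b_k-\tfrac12)f_k,\qquad|f_k|\le1,\qquad\sum_{k<M}\eta_k|f_k|\ge\frac{\kappa E}{24}. \tag{13}$$

*Proof.* *Step 1: the simplex.* On $\mathbb R^N$ let $\Lambda=\operatorname{diag}(K^{-2j})_{j=1}^N$ and $|q|_\Lambda=\|\Lambda^{1/2}q\|$. For $q=(q^1,\dots,q^N)$ put $\nu_j=q^j/h_j$ and $\nu_0=0$. Define a simplex and a linear functional by

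$$\Sigma=\{q:0\le\nu_1\le\dots\le\nu_N\le1\},\qquad\ell(q)=\sum_{j=1}^N(-1)^jh_j(\nu_j-\nu_{j-1}).$$

For $q\in\Sigma$ and $1\le j\le N$,

$$|\ell(q)|\le h_j+\sum_{i<j}q^i,\qquad|\ell(q)-(-1)^jh_j|\le2\sum_{i<j}q^i+2(h_j-q^j). \tag{14}$$

Indeed, a term of $\ell(q)$ with index $i<j$ has modulus at most $q^i$. The moduli of the terms with $i\ge j$ add up to at most $h_j$, and those with $i>j$ to at most $h_j-q^j$. The $j$th term differs from $(-1)^jh_j$ by at most $h_j-q^j+q^{j-1}$, where $q^0=0$.

For every $q\in\mathbb R^N$, the Cauchy–Schwarz inequality also gives

$$\sum_{i\le j}|q^i|\le2K^j|q|_\Lambda. \tag{15}$$

*Step 2: the problem.* Write $x=(q,d,s)\in\mathbb R^{N+2}$ and $y=(y',t)\in\mathbb R^{N+1}$. Set

$$Ax=\left(\Lambda^{1/2}q,\ \frac{d+s}{\sqrt3}\right),\qquad By=\left((I-\Lambda)^{1/2}y',\ \frac t{\sqrt3}\right),$$

$$C=\{(q,d,s):q\in\Sigma,\ d=\kappa\ell(q)\},\qquad Q=\{0\}\times\mathbb R.$$

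Then $GG^*=AA^*+BB^*=I$. Start from $q_0=(h_1,\dots,h_N)$, $d_0=t_0=-\kappa h_1$, $s_0=0$ and $y_0'=0$. We have $\|z_0\|^2\le3E$ and $\|w_0\|^2=|q_0|_\Lambda^2\le\min\{1,E\}$.

Put $f=(d+s-t)/3$ and $\psi=s+t$. The algorithm gives

$$u_k=((I-\Lambda)q_k,\ d_k-f_k,\ s_k-f_k),\qquad\Delta s_k=-f_k/2,\qquad\Delta t_k=b_kf_k,$$

and $\|w_k\|^2=|q_k|_\Lambda^2+3f_k^2$. This proves the identity in (13). Since $\Delta d_k=3\Delta f_k+(\frac12+b_k)f_k$, we also have

$$|\Delta d_k|\le3|f_k|+3|f_{k+1}|. \tag{16}$$

By (12) and $\|G\|=1$,

$$\|w_{k+1}\|^2\le\|w_k\|^2-\|\Delta z_k\|^2.$$

In particular, $|f_k|\le1$. With $\mathcal R=\sum_{k<M}\|w_k\|^2$, summation gives

$$\sum_{k<M}(k+1)\|\Delta z_k\|^2\le\mathcal R,\qquad\sum_kf_k^2\le4\sum_k\|\Delta z_k\|^2\le4E. \tag{17}$$

*Step 3: comparison with the unconstrained orbit.* Put

$$\hat q_k=(I-\Lambda/2)^kq_0,\qquad e_k=q_k-\hat q_k,\qquad\mathcal E=\sum_{k<M}|e_k|_\Lambda^2.$$

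Both $\hat q_k$ and $(I-\Lambda)\hat q_k$ belong to $\Sigma$, because the diagonal entries of $\Lambda$ decrease. Summing geometric series gives $\sum_k|\hat q_k|_\Lambda^2\le2E$. By (17),

$$\mathcal R\le2\mathcal E+16E. \tag{18}$$

Let $\bar q_k$ be the first component of $P_Cu_k$, and put $\bar e_k=\bar q_k-(I-\Lambda)\hat q_k$. Then $e_{k+1}=(e_k+\bar e_k)/2$. The $s$-component of $P_Cu_k-u_k$ is zero, and its $d$-component is $2(\Delta d_k-\Delta s_k)$. Apply (6) with a test point of $C$ whose first component is $(I-\Lambda)\hat q_k$. This yields

$$\langle\bar e_k-(I-\Lambda)e_k,\ \bar e_k\rangle\le3\kappa\|\Delta z_k\|\,|\ell(\bar e_k)|.$$

The left side is at least $\frac12(\|\bar e_k\|^2-\|e_k\|^2+|e_k|_\Lambda^2)$. By convexity,

$$\|e_{k+1}\|^2\le\|e_k\|^2-\tfrac12|e_k|_\Lambda^2+3\kappa\|\Delta z_k\|\,|\ell(\bar e_k)|.$$

Since $e_0=0$, summation, the Cauchy–Schwarz inequality and (17) give

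$$\mathcal E\le6\kappa\,\mathcal R^{1/2}\left(\sum_{k<M}\frac{\ell(\bar e_k)^2}{k+1}\right)^{1/2}. \tag{19}$$

For $0\le k\le M$, let $j(k)$ be the least $j\ge1$ with $k\le K^{2j}$. Then $K^{2j(k)-2}\le k+1$. By (14) and (15),

$$\frac{\ell(q)^2}{k+1}\le\frac{2h_{j(k)}^2}{k+1}+8|q|_\Lambda^2\qquad(q\in\Sigma).$$

Apply this to $q_k$ and $\hat q_k$, and note that

$$\sum_{k\le M}\frac{h_{j(k)}^2}{k+1}\le(2+2\log K)E,\qquad\sum_{k\le M}|q_k|_\Lambda^2\le2\mathcal R.$$

As $\bar e_k=2e_{k+1}-e_k$, the sum in (19) is at most an absolute constant times $E+\mathcal R$. Thus (18) and (19) give $\mathcal E\le L\kappa(E+\mathcal E)$ for an absolute constant $L$. Fix $\kappa$ so small that this implies

$$\mathcal E\le\frac{E}{1024K}. \tag{20}$$

*Step 4: oscillation of $d_k$.* For $1\le j\le N$, let $\mathcal E_j$ be the sum of $|e_k|_\Lambda^2$ over $K^{2j-1}\le k<2K^{2j-1}$. These ranges are disjoint and lie below $M$. Choose $m_j$ in the $j$th range with $|e_{m_j}|_\Lambda^2\le\mathcal E_j/K^{2j-1}$.

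For $0<\theta<1$ and $k\ge1$ we have $1-k\theta\le(1-\theta)^k\le1/(k\theta)$. Therefore

$$h_j-\hat q^{\,j}_{m_j}\le h_j/K,\qquad\hat q^{\,i}_{m_j}\le2h_iK^{1-2(j-i)}\quad(i<j).$$

By (14) and (15),

$$|\ell(q_{m_j})-(-1)^jh_j|\le\beta_j:=4\sqrt{K\mathcal E_j}+\frac{2h_j}K+4\sum_{i<j}h_iK^{1-2(j-i)}.$$

Minkowski's inequality and (20) yield

$$\Big(\sum_j\beta_j^2\Big)^{1/2}\le\left(\frac18+\frac2K+\frac{4K}{K^2-1}\right)\sqrt E\le\frac{\sqrt E}4.$$

For $k\le m_{j+1}$ we have $\eta_k\ge h_j$. Using (16) and $d_k=\kappa\ell(q_k)$, we conclude that

$$\begin{aligned}12\sum_{k<M}\eta_k|f_k|&\ge\sum_{j<N}h_j|d_{m_{j+1}}-d_{m_j}|\\&\ge\kappa\sum_{j<N}h_j(h_j+h_{j+1}-\beta_j-\beta_{j+1})\ \ge\ \kappa\left(E-\frac E2\right).\end{aligned}$$

This proves (13). □

**Theorem 3.9.** *Let $\{\eta_k\}$ be positive and nonincreasing, with $\sum\eta_k^2/(k+1)=\infty$. There are a consistent problem (2) in separable Hilbert spaces, a starting point in $C\times Q$, and parameters*

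$$a_k=\tfrac12,\qquad b_k\in[\tfrac14,\tfrac34],\qquad|a_k-b_k|\le\eta_k,$$

*such that the stepsizes $\gamma_k=\tau_k=1$ satisfy (7) and (11) and the iterates are unbounded.*

*Proof.* Replacing $\eta_k$ by $\min\{\eta_k,\frac14\}$ preserves the divergence of the series. By Cauchy condensation, the number $E$ in Lemma 3.8 tends to infinity with $N$.

Put $M_0=0$. Choose $N_1<N_2<\cdots$ successively so that the corresponding numbers $E_l,M_l$ satisfy

$$c_l\left(\frac{\kappa E_l}{24}-M_{l-1}\right)\ge l,\qquad\text{where }c_l=2^{-l}E_l^{-1/2}.$$

Multiply the sets and the starting point of the $l$th problem by $c_l$. This multiplies its orbits by $c_l$. Take the Hilbert direct sum of the resulting problems.

The starting point has finite norm, and $0$ is a solution. Since $GG^*=I$, we have $\tau_k=1$, and (7) and (11) hold. With $\gamma_k=1$, the algorithm acts separately on each summand.

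Let $f_k^{(l)}$ be the number $f_k$ of the unscaled $l$th problem. It depends only on $b_0,\dots,b_{k-1}$, so we may define recursively

$$b_k=\tfrac12+\eta_k\operatorname{sign}f_k^{(l)}\qquad(M_{l-1}\le k<M_l).$$

By (13),

$$2\|z_{M_l}-z_{M_{l-1}}\|\ge c_l\sum_{M_{l-1}\le k<M_l}\eta_k|f_k^{(l)}|\ge l.$$

Hence $\{z_k\}$ is unbounded. □

Our last application concerns variational problems, where the mappings are resolvents of maximal monotone operators. Theorem 3.4 covers this case. Resolvents are firmly nonexpansive, as projections are, but Theorem 3.7 does not extend to them. The obstruction is the classical mechanism of parametric resonance.

**Theorem 3.10.** *Let $\{\eta_k\}$ be positive and nonincreasing, with $\sup k\eta_k^2=\infty$. There is a consistent problem (1) with $p=r=1$, $B=T=I$ and $U=(I+\Omega)^{-1}$, where $\Omega$ is bounded, linear and skew-adjoint, on which the algorithm has an unbounded orbit for some parameters satisfying*

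$$a_k=\tfrac12,\qquad b_k\in[\tfrac14,\tfrac34],\qquad|a_k-b_k|\le\eta_k.$$

*The stepsizes are $\gamma_k=\tau_k=\frac12$ and satisfy (7) and (11).*

*Proof.* First use the spaces and the operators $A,B$ of Theorem 3.5, with $\Omega(s,t)=\nu(-t,s)$ for small $\nu>0$. All implied constants below are absolute. Put $m_k=(s_k+y_k)/2$, so that $u_k=(m_k,t_k)$. Since $U=I-\Omega+O(\nu^2)$,

$$\Delta s_k=-\frac{w_k}4+\frac{\nu t_k}2+O(\nu^2\|z_k\|),\qquad\Delta t_k=-\frac{\nu m_k}2+O(\nu^2\|z_k\|),\qquad\Delta y_k=\frac{b_kw_k}2. \tag{21}$$

For all $b_k\in[\frac14,\frac34]$ and an absolute constant $L$, it follows that

$$|w_{k+1}|\le\tfrac58|w_k|+L\nu\|z_k\|,\qquad\|\Delta z_k\|\le|w_k|+L\nu\|z_k\|.$$

Start with $w_0=0$ and $z_0\ne0$. If $5L\nu\le\frac18$, induction gives

$$|w_k|\le4L\nu\|z_k\|,\qquad\|\Delta z_k\|\le5L\nu\|z_k\|. \tag{22}$$

Suppose that $b_k=\frac12+\eta\operatorname{sign}(y_kw_k)$ on an interval of indices, where $\eta>0$ is small. On this interval, (21) and (22) give

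$$\Delta\big(\|z_k\|^2\big)=(b_k-\tfrac12)y_kw_k+O(\nu^2\|z_k\|^2)\ge\eta|\Delta(y_k^2)|-O(\nu^2\|z_k\|^2). \tag{23}$$

They also show that $(m_k,t_k)$ follows the Euler scheme with step $\nu$ for

$$\dot m=t/4,\qquad\dot t=-m/2,$$

with error $O(\nu(\eta+\nu)\|z_k\|)$ per step.

For every nonzero solution of this system, $m$ is a nonzero sinusoid. By compactness, the oscillation of $m^2$ on $[0,1]$ is at least a fixed positive multiple of $m(0)^2+t(0)^2$.

Consider $n=\lceil1/\nu\rceil$ consecutive steps within the interval, starting at $k$. By (22), the norms of the iterates stay comparable with $\|z_k\|$, and $y=m+O(\nu\|z_k\|)$ throughout. By the discrete Gronwall inequality, the Euler error is $O((\eta+\nu)\|z_k\|)$. For small $\eta$ and $\nu$, the total variation of $y^2$ over these steps is therefore at least $c_1\|z_k\|^2$, with $c_1>0$ absolute. By (23),

$$\|z_{k+n}\|^2\ge(1+c_1\eta-O(\nu))\|z_k\|^2.$$

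Take $\nu=c_2\eta$ with $c_2>0$ sufficiently small, and iterate. We obtain absolute constants $c_3>0$ and $\eta_*\in(0,\frac14]$ such that, for $\eta\le\eta_*$ and any $i$ consecutive steps in the interval,

$$\|z_{k+i}\|\ge c_3\exp(c_3\eta^2i)\|z_k\|. \tag{24}$$

Now form a direct sum of such problems. Given $M_{l-1}$, with $M_0=0$, the hypothesis allows us to choose $M_l>M_{l-1}$ so that $\eta^{(l)}=\min\{\eta_{M_l},\eta_*\}$ satisfies

$$c_3\exp\!\big(c_3(\eta^{(l)})^2(M_l-M_{l-1})\big)\,2^{-M_{l-1}-l}\ge l.$$

In the $l$th summand take $\nu=c_2\eta^{(l)}$ and a starting point of norm $2^{-l}$ with zero residual. For $M_{l-1}\le k<M_l$, define $b_k$ by the above sign rule for that summand, with $\eta=\eta^{(l)}\le\eta_k$.

By (22), this summand has norm at least $2^{-M_{l-1}-l}$ at time $M_{l-1}$. By (24), its norm at time $M_l$ is at least $l$. Finally, $0$ is a solution and $GG^*=2I$, which gives the assertions about the stepsizes. □

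**Remark 3.11.** Theorems 3.7 and 3.9 characterize the safe tolerances for projections. Unlike Corollary 3.6, they do not characterize individual parameter sequences. We have not determined whether the logarithmic tolerance survives without (11) or with several sets for each variable. For resolvents, the range $\eta_k=O(k^{-1/2})$ with $\sum\eta_k^2=\infty$ is also left open.

## References

[1] S. Bonettini, M. Prato, New convergence results for the scaled gradient projection method, Inverse Probl. 31 (2015) 095008.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[3] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[4] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

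[5] P.L. Combettes, B.C. Vũ, Variable metric quasi-Fejér monotonicity, Nonlinear Anal. 78 (2013) 17–31.

[6] P.L. Combettes, B.C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, Optimization 63 (2014) 1289–1318.

[7] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014) 809–818.

[8] A. Moudafi, E. Al-Shemas, Simultaneous iterative methods for split equality problems and application, Trans. Math. Program. Appl. 1 (2013) 1–11.

[9] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[10] L.I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992) 259–268.

[11] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, SIAM J. Optim. 27 (2017) 2153–2181.

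[12] Y. Suzuki, S. Ono, Learning variable metrics for convergent proximal splitting algorithms, arXiv:2610.22204 (2026).

[13] J. Zhao, S. He, Solving the general split common fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operator norms, Filomat 31 (2017) 559–573.
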